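\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand*\dif{\mathop{}\!\mathrm{d}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pairs}{\mathcal{P}}

\begin{document}

\title{Minimum Noise Power of Wasserstein Mechanisms for R\'enyi Pufferfish Privacy, up to a Factor That Tends to One with the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how far noise calibration by transport distances can be improved. For data in $\Real^n$, $1<\alpha<\infty$ and $\epsilon>0$, we consider mechanisms, additive or not, that attain $(\alpha,\epsilon)$-R\'enyi pufferfish privacy for all pairs of priors that can be coupled with a displacement stochastically dominated by a given law. We give an explicit formula for their least worst-case mean squared error. It is accurate up to a factor $\exp(O(\sqrt{\log(n+1)/n}))$, uniformly in the law, in $\alpha$ and in $\epsilon$. This factor is a universal constant for scalar data and tends to one as $n$ grows. The formula is a transport condition of order $(n+2)(\alpha-1)$, with a new ground distance and a correction for tails that occupy many scales. The lower bound comes from the sharp reverse Young inequality, and scale mixtures of flat-topped power-law noise match it. There are three consequences for the $\alpha$-Wasserstein mechanism of Ding, Yang and Zhang. On scalar data with rare displacements, its noise power can be reduced by an unbounded factor. For a fixed law, order and budget, the vector form of its Gaussian rule is optimal, including the constant, as $n\to\infty$. Finally, one mechanism of finite noise power can protect all scalar pairs within a given Euclidean $W_\alpha$ distance if and only if $\alpha<3/2$.
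\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{ifferential} privacy hides one record by adding noise in proportion to the largest change that the record can cause \cite{DMNS}. In pufferfish privacy \cite{KM}, a change of secret alters the distribution of the data, and the size of the change is measured by transporting one distribution onto the other. Song, Wang and Chaudhuri \cite{SWC} calibrated Laplace noise to the longest move in such a transport, the $W_\infty$ distance.

The R\'enyi relaxation \cite{Mironov,Pierquin} allows long moves to be discounted by their probability. Pierquin et al.\ \cite[Sec.~4.2]{Pierquin} bounded the privacy loss of any additive noise by a transport cost that depends on the noise; see also \cite{AC} for Gaussian noise. For scalar data, Ding, Yang and Zhang \cite[Thms.~1 and 2]{DYZ} showed that Laplace noise of scale $b$, or Gaussian noise of variance $\sigma^2$, attains $(\alpha,\epsilon)$-R\'enyi pufferfish privacy if the monotone transport plan $\pi^*$ of every protected pair satisfies, respectively,
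\begin{align}
\int e^{\alpha|x-x'|/b}\dif\pi^*&\le e^{(\alpha-1)\epsilon},\label{eq:DYZL}\\
\int e^{\alpha(\alpha-1)|x-x'|^2/(2\sigma^2)}\dif\pi^*&\le e^{(\alpha-1)\epsilon}.\label{eq:DYZG}
\end{align}
They read these conditions as Wasserstein bounds of orders $\alpha$ and $\alpha(\alpha-1)$, each with a ground distance fitted to its noise.

Both conditions see the priors only through the law of the displacement $|x-x'|$. We ask what can be achieved from this information when the noise, the order and the ground distance are all free. Our contributions are as follows.

\subsubsection{Minimum Noise Power}
Define
\begin{equation}\label{eq:Lambda}
\Lambda(s)=\max_{0\le x<1}\Big\{\frac{\log(1+2sx+s^2)}{2}+\frac{\log(1-x^2)}{2(\alpha-1)}\Big\}.
\end{equation}
Let $T$ be the displacement and let $w>0$. Split $\E\, e^{(n+2)(\alpha-1)\Lambda(T/w)}$ into the contribution $C_0$ of $\{T\le w\}$ and the contributions $C_j$ of $\{2^{j-1}w<T\le2^jw\}$. Let $\bar w$ be the infimum of all $w$ with
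\begin{equation}\label{eq:main}
C_0+\Big(\sum_{j\ge1}C_j^{1/\alpha}\Big)^\alpha\le e^{(\alpha-1)\epsilon}.
\end{equation}
The least noise power that protects all pairs with displacement dominated by $T$ is $\bar w^2\exp(\pm O(\sqrt{\log(n+1)/n}))$, with a universal implied constant (Theorem~\ref{thm:closed}). Theorem~\ref{thm:main} treats arbitrary families of displacement laws.

\subsubsection{Privacy Profiles of Additive Noise}
Let $r(t)$ be the largest R\'enyi divergence between a noise of unit power and its shifts of length at most $t$. We show that the two conditions
\[
r(t)\ge n\Lambda(t),\qquad \int_0^\infty t^{n+1}e^{-r(t)}\dif t\le1
\]
describe all achievable upper bounds on $r$, up to a dilation of $t$ that is bounded and tends to one (Theorems~\ref{thm:lower} and~\ref{thm:upper}).

\subsubsection{Limits of the $\alpha$-Wasserstein Mechanism}
Suppose that a fraction $\eta\to0$ of scalar data moves by a fixed distance, with $\alpha$ and $\epsilon$ fixed. Conditions \eqref{eq:DYZL} and \eqref{eq:DYZG} use noise powers of orders $1/\log^2(1/\eta)$ and $1/\log(1/\eta)$. The optimum has order $\eta^{2/(3(\alpha-1))}$. In contrast, for fixed displacement laws, $\alpha$ and $\epsilon$, the vector form of \eqref{eq:DYZG} is asymptotically optimal as $n\to\infty$. We also determine which nondecreasing transport costs permit finite noise power. The Euclidean $W_p$ distance does so exactly when $p>(n+2)(\alpha-1)$.

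\medskip
The closest earlier construction is the generalized Cauchy mechanism of \cite[Cor.~4.1]{Pierquin}. With finite variance it uses a Wasserstein order above $3n(\alpha-1)$, so the sufficiency of orders above $3(\alpha-1)$ for scalars is essentially due to that work. Like \eqref{eq:DYZL} and \eqref{eq:DYZG}, it is a sufficient condition for a chosen noise.

Optimal noise has mostly been studied for a deterministic displacement. For pure differential privacy, Hardt and Talwar \cite{HT} proved volume lower bounds, and Geng and Viswanath \cite{GV} found the optimal scalar noise. Scalar noise was optimized by convex programming for the Kullback--Leibler divergence in \cite{Cactus} and for R\'enyi divergences in \cite{Gilani}. Wei, Bienstock and Polychroniadou \cite{WBP} proved that Gaussian noise is asymptotically optimal in high dimension for $(\epsilon,\delta)$-differential privacy in a high-privacy regime. A random displacement requires one noise to perform well at all shift lengths at once. We know of no earlier matching bounds for general displacement laws.

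\subsection{Organization}
Section~\ref{sec:prelim} formulates the problem and reduces it to additive noise. Section~\ref{sec:main} proves the two bounds and compares the result with \cite{DYZ}. Section~\ref{sec:conclusion} discusses what remains open. Three proofs are in the appendices.

\subsection{Notation}
Throughout, $n\ge1$, $\alpha\in(1,\infty)$, $\epsilon>0$, and
\[
\beta=\alpha-1,\quad q=(n+2)\beta,\quad \vartheta_n=\sqrt{\log(n+1)/n}.
\]
Constants in $O(\cdot)$ are universal. The norm $|\cdot|$ is Euclidean, $\omega_n$ is the volume of the unit ball, $\delta_x$ is a point mass, and $h$ is differential entropy. We set $\inf\emptyset=\infty$ and $0\cdot\infty=0$.

The R\'enyi divergence is $D_\alpha=\beta^{-1}\log H_\alpha$, where
\[
H_\alpha(P\|Q)=\int\Big(\frac{\dif P}{\dif Q}\Big)^\alpha\dif Q
\]
if $P\ll Q$, and $H_\alpha=\infty$ otherwise. Random variables may stand for their laws. The function $H_\alpha$ is jointly convex, because $x^\alpha$ is convex. We also use that $D_\alpha$ satisfies data processing, is jointly lower semicontinuous under weak convergence on Polish spaces, and lies between the Kullback--Leibler divergence $D_1$ and the max-divergence $D_\infty$ \cite{vEH}.

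\section{Preliminary}\label{sec:prelim}

\subsection{System Setting and R\'enyi Pufferfish Privacy}
The data $X\in\Real^n$ has law $P_{X|s_i,\rho}$ given the secret $s_i$ and the adversary's belief $\rho$. A \emph{mechanism} is a Markov kernel $K$ that turns $X$ into a release $Y\in\Real^n$. Its \emph{noise power} is
\[
\sup_{x\in\Real^n}\E\big[\,|Y-x|^2\mid X=x\big].
\]
Write $PK$ for the law of $Y$ when $X\sim P$. We say that $K$ \emph{protects} $(P,Q)$ if $D_\alpha(PK\|QK)\le\epsilon$. It attains $(\alpha,\epsilon)$-R\'enyi pufferfish privacy \cite{Pierquin} if it protects $(P_{X|s_i,\rho},P_{X|s_j,\rho})$ for every specified secret pair $(s_i,s_j)$ and belief $\rho$.

\subsection{Additive Noise Mechanism}
The mechanism $Y=X+N$, with $N$ independent of $X$, has noise power $\E|N|^2$. Following \cite{FMTT}, let
\[
R_N(t)=\sup_{|u|\le t}D_\alpha(N+u\|N).
\]
We call $R_N$ the \emph{profile} of $N$. It is nondecreasing, and $R_{cN}(t)=R_N(t/c)$ for $c>0$. It is left-continuous by the lower semicontinuity of $D_\alpha$. For every coupling $\pi$ of $P$ and $Q$, joint convexity gives the bound of \cite[Sec.~4.2]{Pierquin} for this mechanism:
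\begin{equation}\label{eq:coupling}
H_\alpha(PK\|QK)\le\int e^{\beta R_N(|x-x'|)}\dif\pi(x,x').
\end{equation}

\subsection{Displacement Laws and Wasserstein Mechanisms}
Let $\M$ be a nonempty family of probability laws on $[0,\infty)$. Let $\Pairs_n(\M)$ consist of the pairs $(P,Q)$ of laws on $\Real^n$ for which some coupling $(X,X')$ and some $\mu\in\M$ satisfy
\[
\Pr(|X-X'|>t)\le\mu((t,\infty))\quad\text{for all }t\ge0.
\]

\begin{definition}
$V_n(\M)$ is the infimum of the noise powers of all mechanisms that protect every pair in $\Pairs_n(\M)$. For $\M=\{\mu\}$ we write $\Pairs_n(\mu)$ and $V_n(\mu)$.
\end{definition}

Given a pufferfish instance, choose a transport plan for each secret pair and belief, and let $\M$ be the set of their displacement laws. Consider any rule which guarantees that a mechanism protects a pair whenever some coupling has $\E\,c(|X-X'|)$ at most a threshold, where $c$ is nondecreasing. If the chosen plans pass this test, so does every pair in $\Pairs_n(\M)$. Hence $V_n(\M)$ is a lower bound for all such rules, whatever their order, ground distance or noise. Conditions \eqref{eq:DYZL} and \eqref{eq:DYZG} are two examples.

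The next proposition shows that rules of this kind also approach $V_n(\M)$. Its proof, in Appendix~\ref{app:reduction}, uses the classical device of averaging over translations. Reductions to additive noise for a deterministic displacement appear in \cite{GV,Cactus}.

\begin{proposition}\label{prop:reduction}
(a) $V_n(\M)$ is the infimum of $\E|N|^2$ over all $N$ with
\begin{equation}\label{eq:feasible}
\int e^{\beta R_N(t)}\dif\mu(t)\le e^{\beta\epsilon}\quad\text{for all }\mu\in\M.
\end{equation}
(b) If $0\le V<V_n(\mu)$, there is one finitely supported pair in $\Pairs_n(\mu)$ that no additive noise of power at most $V$ protects.
\end{proposition}

By part (b), our lower bounds for a single law hold in the worst case even for additive noise designed with full knowledge of the two priors.

\section{Near-Optimal Wasserstein Mechanism}\label{sec:main}

\begin{definition}
A nondecreasing function $r\colon[0,\infty)\to[0,\infty]$ is \emph{admissible} if
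\begin{gather}
r(s)\ge n\Lambda(s)\quad\text{for all }s\ge0,\label{eq:A}\\
\int_0^\infty s^{n+1}e^{-r(s)}\dif s\le1.\label{eq:B}
\end{gather}
\end{definition}

Condition \eqref{eq:A} restricts each shift length separately. Condition \eqref{eq:B} resembles Kraft's inequality: all shift lengths draw on a single budget of noise power.

Let $\ell(s,x)$ be the expression in braces in \eqref{eq:Lambda}. It is strictly concave in $x$. For $s>0$, its maximizer is the unique $x\in(0,1)$ with
\begin{equation}\label{eq:stationary}
\frac{\beta s}{1+2sx+s^2}=\frac{x}{1-x^2}.
\end{equation}

\begin{lemma}\label{lem:Lambda}
The function $\Lambda$ is continuous and strictly increasing, and $\Lambda(s)/s^2\to\alpha/2$ as $s\to0$. For $s\ge0$ and $c\ge1$,
\begin{gather}
\tfrac12\log(1+s^2)\le\Lambda(s)\le\min\{\log(1+s),\alpha s^2/2\},\label{eq:L1}\\
c\Lambda(s)\le\Lambda\big(cs(1+s)^{c-1}\big),\label{eq:L2}\\
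\Lambda(s)+\tfrac12\log c\le\Lambda(cs)\quad\text{if }s\ge1.\label{eq:L3}
\end{gather}
\end{lemma}

\begin{IEEEproof}
Each $\ell(\cdot,x)$ is strictly increasing and $1$-Lipschitz, and the maximum is attained. This gives the first two claims. The lower bound in \eqref{eq:L1} is the choice $x=0$. The upper bounds follow from $x<1$ and from $\ell\le sx+s^2/2-x^2/(2\beta)$. The choice $x=\beta s$ then gives the limit at $0$.

For \eqref{eq:L2}, put $s'=cs(1+s)^{c-1}$. The inequality
\[
(1+2sx+s^2)^c\le1+2s'x+s'^2
\]
holds at $x=0$ and $x=1$, because $(1+y)^c\le1+cy(1+y)^{c-1}$ for $y\ge0$. By convexity it holds on $[0,1]$. Since $\log(1-x^2)\le0$, we get $c\ell(s,x)\le\ell(s',x)$. Finally, \eqref{eq:L3} follows from
\[
1+2csx+c^2s^2-c(1+2sx+s^2)=(c-1)(cs^2-1)\ge0.
\]
\end{IEEEproof}

\subsection{Lower Bound for Arbitrary Noise}

We use the sharp reverse Young inequality \cite{BL,Barthe}, in the following parametrization. Let $\|F\|_p=(\int F^p)^{1/p}$ and $\chi(v)=v\log v+(1+v)\log(1+v)$. For $a,b>0$ and nonnegative $F\in L^{1/(1+a)}(\Real^n)$, $G\in L^{1/(1+b)}(\Real^n)$,
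\begin{equation}\label{eq:Young}
\|F*G\|_{\frac1{1+a+b}}\ge e^{\frac n2[\chi(a+b)-\chi(a)-\chi(b)]}\|F\|_{\frac1{1+a}}\|G\|_{\frac1{1+b}}.
\end{equation}
Define
\[
\gamma_n=\omega_n^{1/n}\sqrt{\frac{n}{2\pi e}},\qquad B_n=\gamma_n^{-1}e^{4/(n(n+2))}.
\]
Stirling's formula gives $\sqrt{\pi n}\le\gamma_n^{-n}\le\sqrt{\pi n}\,e^{1/(6n)}$. Thus $\gamma_n<1$, $\gamma_n\to1$ and $\log B_n=O(\vartheta_n^2)$.

\begin{theorem}\label{thm:lower}
Every random vector $N$ in $\Real^n$ with $\E|N|^2\le1$ satisfies
\begin{gather}
R_N(t)\ge n\Lambda(\gamma_nt)\quad\text{for all }t\ge0,\label{eq:lowA}\\
\int_0^\infty t^{n+1}e^{-R_N(t)}\dif t\le e^{4/n}\gamma_n^{-n}.\label{eq:lowB}
\end{gather}
In particular, $s\mapsto R_N(B_ns)$ is admissible.
\end{theorem}

\begin{IEEEproof}
Fix $t>0$ and put $\varphi_t(y)=\min\{1,|y|/t\}^4$. We prove \eqref{eq:lowA} and
\begin{equation}\label{eq:tail}
e^{-R_N(t)}\le e^{4/n}(\gamma_nt)^{-n}\,\E\varphi_t(N).
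\end{equation}
Since $\int_0^\infty t\varphi_t(y)\dif t=|y|^2$, inequality \eqref{eq:tail} implies \eqref{eq:lowB}. Admissibility then follows by a change of variable.

We may assume that $N$ has a positive bounded density $f$. Indeed, let $N'$ be an independent centered isotropic Gaussian vector with $\E|N'|^2=1$, and let $N_\sigma=(N+\sigma N')/\sqrt{1+\sigma^2}$. Data processing gives $R_N(t)\ge R_{N_\sigma}(t/\sqrt{1+\sigma^2})$. Both \eqref{eq:lowA} and \eqref{eq:tail} therefore pass to the limit $\sigma\to0$.

Let $U$ be uniform on the centered ball of radius $t$, independent of $N$, with density $g$. Put $s=\gamma_nt$. The Gaussian bound $h(N)\le\frac n2\log(2\pi e/n)$ gives
\begin{equation}\label{eq:volume}
\omega_nt^ne^{-h(N)}\ge s^n.
\end{equation}

\emph{Proof of \eqref{eq:lowA}.} Averaging over the shift and applying H\"older's inequality, as in Sibson's identity \cite{Sibson}, we obtain
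\[
e^{\beta R_N(t)}\ge\int(f^\alpha*g)\,f^{-\beta}\ge\|f^\alpha*g\|_{1/\alpha}.
\]
By continuity, there are $a,b>0$ with
\[
a+b=\beta,\qquad \frac{b(1+b)}{a(1+a)}=s^2.
\]
We have $\|g\|_{1/(1+b)}=(\omega_nt^n)^b$. Jensen's inequality gives
\[
\|f^\alpha\|_{1/(1+a)}=\big(\E f(N)^{b/(1+a)}\big)^{1+a}\ge e^{-bh(N)}.
\]
Hence \eqref{eq:Young} and \eqref{eq:volume} yield
\begin{align}
\frac{2\beta}{n}R_N(t)&\ge b\log s^2+\chi(\beta)-\chi(a)-\chi(b)\nonumber\\
&=\beta\log\frac{\beta(1+\beta)}{a(1+a)}+\log\frac{1+\beta}{(1+a)(1+b)}.\label{eq:value}
\end{align}
Take $x=\sqrt{ab/((1+a)(1+b))}$. Then $sx=b/(1+a)$, and
\[
1+2sx+s^2=\frac{\beta(1+\beta)}{a(1+a)},\quad 1-x^2=\frac{1+\beta}{(1+a)(1+b)}.
\]
So \eqref{eq:value} equals $2\beta\ell(s,x)$. After multiplication by $x$, both sides of \eqref{eq:stationary} equal $ab/(1+\beta)$. Thus $\ell(s,x)=\Lambda(s)$, which proves \eqref{eq:lowA}.

\emph{Proof of \eqref{eq:tail}.} Let $Y=N+U$. Then
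\begin{align*}
R_N(t)&\ge\int D_1(N+u\|N)g(u)\dif u\\
&=h(Y)-h(N)+D_1(Y\|N).
\end{align*}
The density of $Y$ is at most $1/(\omega_nt^n)$. By \eqref{eq:volume}, this gives $h(Y)-h(N)\ge n\log s$. It also gives $\Pr(|Y|\le te^{-v})\le e^{-nv}$ for $v\ge0$, so $\E\log\varphi_t(Y)\ge-4/n$. The Donsker--Varadhan inequality
\[
D_1(Y\|N)\ge\E\log\varphi_t(Y)-\log\E\varphi_t(N)
\]
now proves \eqref{eq:tail}.
\end{IEEEproof}

\begin{remark}
The function $\Lambda(s)$ tends to $\frac12\log(1+s^2)$ as $\alpha\to1$ and to $\log(1+s)$ as $\alpha\to\infty$. These limits correspond to the entropy power and Brunn--Minkowski inequalities. The use of \eqref{eq:Young} to connect those two inequalities is classical \cite{BL,DCT}. The point here is that it also bounds privacy profiles at every intermediate order, and that this bound can be matched.
\end{remark}

\subsection{Power-Law Noise}

Write $[z]=\max\{1,|z|\}$. For $k>2$, put
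\[
m=n+k,\qquad\kappa=\sqrt{(m+1)/n},
\]
and let $Z$ have density proportional to $[z]^{-m}$ on $\Real^n$.

\begin{proposition}\label{prop:pareto}
$\E|Z|^2=\frac{nk}{(n+2)(k-2)}$, and $R_Z(t)\le m\Lambda(\kappa t)$ for all $t\ge0$.
\end{proposition}

The proof is in Appendix~\ref{app:pareto}. With \eqref{eq:coupling}, it already gives a simple calibration rule. For example, take $n=1$ and $k=3$. The noise $\sqrt5\,wZ$ has variance $5w^2$, and it protects a pair whenever
\[
\int e^{4\beta\Lambda(|x-x'|/w)}\dif\pi^*\le e^{\beta\epsilon}.
\]

To match an arbitrary admissible function, we randomize the scale of $Z$. For the rest of this section take $k=2+1/\vartheta_n\ge3$, and set
\[
L=\frac mn\kappa(1+\kappa n)^{k/n},\quad L'=\frac{n+1}{n}L,\quad A_n=L'\sqrt{\frac{k}{k-2}}.
\]
We have $k/(k-2)=1+2\vartheta_n$ and $(k/n)\log(n+1)=2\vartheta_n^2+\vartheta_n$. Hence $\log A_n=O(\vartheta_n)$.

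\begin{theorem}\label{thm:upper}
For every admissible $r$ there is a spherically symmetric noise $N$ with $\E|N|^2\le A_n^2$ and $R_N(t)\le r(t)$ for all $t\ge0$.
\end{theorem}

\begin{IEEEproof}
Let $r_+$ be the right-continuous version of $r$. By \eqref{eq:B}, $r(s)\to\infty$. So there is a random variable $\Theta\ge1$ with $\Pr(\Theta>v)=e^{-r_+(Lv)}$ for $v\ge1$. It satisfies
\begin{equation}\label{eq:Theta}
\Pr(\Theta\ge v)\ge e^{-r(Lv)}\quad\text{for }v>1.
\end{equation}
By \eqref{eq:B} and $L^n\ge(n+1)^k\ge(n+1)^3$,
\[
\E\Theta^{n+2}\le1+(n+2)L^{-(n+2)}\le\frac{n+2}{n}.
\]
Let $N_0$ have density proportional to
\[
g(z)=\E\big([z/\Theta]^{-m}\big).
\]
Equivalently, $N_0=\tilde\Theta Z$, where $\tilde\Theta\ge1$ is independent of $Z$ and has the law of $\Theta$ reweighted by $\Theta^n$. Therefore
\[
\E|N_0|^2=\frac{\E\Theta^{n+2}}{\E\Theta^n}\,\E|Z|^2\le\frac{k}{k-2}.
\]
We show that $R_{N_0}(t)\le r(L't)$. The theorem then holds for $N=L'N_0$.

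Suppose that $t\le n$. Joint convexity and $\tilde\Theta\ge1$ give $R_{N_0}\le R_Z$. By Proposition~\ref{prop:pareto}, \eqref{eq:L2} with $c=m/n$, and \eqref{eq:A},
\[
R_{N_0}(t)\le m\Lambda(\kappa t)\le n\Lambda(Lt)\le r(L't).
\]

Suppose that $t>n$. Since $D_\alpha\le D_\infty$, it suffices to prove $g(z)/g(z+u)\le e^{r(L't)}$ for all $z$ and all $|u|\le t$. If $|z|\le t/n$, this follows from $g(z)\le1$ and \eqref{eq:Theta}, because
\[
g(z+u)\ge\Pr\big(\Theta\ge(1+1/n)t\big)\ge e^{-r(L't)}.
\]
If $|z|>t/n$, then $|z+u|\le(n+1)|z|$, and so $g(z)/g(z+u)\le(n+1)^m$. Moreover, $L't\ge(n+1)L\ge(n+1)^{m/n}$. By \eqref{eq:A} and \eqref{eq:L1}, $e^{r(L't)}\ge(L't)^n\ge(n+1)^m$.
\end{IEEEproof}

\subsection{Minimum Noise Power}

Let $w_n(\M)$ be the infimum of all $w>0$ for which some admissible $r$ satisfies
\begin{equation}\label{eq:rule}
\int e^{\beta r(t/w)}\dif\mu(t)\le e^{\beta\epsilon}\quad\text{for all }\mu\in\M.
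\end{equation}

\begin{theorem}\label{thm:main}
For all $n\ge1$, $\alpha\in(1,\infty)$, $\epsilon>0$ and every nonempty family $\M$,
\[
B_n^{-2}\,w_n(\M)^2\le V_n(\M)\le A_n^2\,w_n(\M)^2.
\]
The numbers $A_n,B_n\ge1$ depend only on $n$, and $\log(A_nB_n)=O(\vartheta_n)$.
\end{theorem}

\begin{IEEEproof}
If $(w,r)$ satisfies \eqref{eq:rule}, take $N$ from Theorem~\ref{thm:upper}. Then $wN$ satisfies \eqref{eq:feasible} and has power at most $A_n^2w^2$.

Conversely, let $N$ satisfy \eqref{eq:feasible} with $\E|N|^2\le V$, where $0<V<\infty$. Theorem~\ref{thm:lower}, applied to $N/\sqrt V$, shows that $r(s)=R_N(B_n\sqrt V s)$ is admissible. It satisfies \eqref{eq:rule} with $w=B_n\sqrt V$. Proposition~\ref{prop:reduction}(a) completes the proof.
\end{IEEEproof}

\subsubsection{Explicit Solution}
For a single law, the optimization over $r$ can be removed. Let $T\sim\mu$, $I_0=[0,1]$, and $I_j=(2^{j-1},2^j]$ for $j\ge1$. Define
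\begin{align*}
C_j(w)&=\E\big[e^{q\Lambda(T/w)}\mathbf 1\{T/w\in I_j\}\big],\\
\Phi(w)&=C_0(w)+\Big(\sum_{j\ge1}C_j(w)^{1/\alpha}\Big)^\alpha,\\
\bar w&=\inf\{w>0\colon\Phi(w)\le e^{\beta\epsilon}\}.
\end{align*}

\begin{theorem}\label{thm:closed}
There is a universal constant $C$ such that, for all $n\ge1$, $\alpha\in(1,\infty)$, $\epsilon>0$ and every law $\mu$ on $[0,\infty)$,
\[
e^{-C\vartheta_n}\,\bar w^2\le V_n(\mu)\le e^{C\vartheta_n}\,\bar w^2.
\]
\end{theorem}

The proof is in Appendix~\ref{app:closed}. Together with the proof of Theorem~\ref{thm:upper}, it constructs the noise from the numbers $C_j(w)$.

\subsubsection{Wasserstein Interpretation}
Let $\mu$ be the displacement law of a plan $\pi$, and take the ground distance $d(z)=e^{\Lambda(|z|/w)}$. If at most one $C_j(w)$ with $j\ge1$ is nonzero, condition \eqref{eq:main} reads
\[
\Big(\int d(x-x')^q\dif\pi\Big)^{1/q}\le e^{\epsilon/(n+2)}.
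\]
In the terminology of \cite{DYZ}, this is a Wasserstein mechanism of order $q=(n+2)(\alpha-1)$.

In general, $\Phi$ cannot be replaced by the plain sum $\sum_jC_j$. Let $\mu(\{2^j\})$ be proportional to $2^{-jq}j^{-\alpha}$ for $j\ge1$. Then $\E T^q<\infty$, so $\sum_jC_j(w)\to1$ as $w\to\infty$. However, $e^{\Lambda(s)}\ge s$ shows that $\sum_jC_j(w)^{1/\alpha}$ diverges for every $w$. Thus $V_n(\mu)=\infty$.

\subsection{Comparison with the $\alpha$-Wasserstein Mechanism}

\subsubsection{Rare Displacements}
The closed-form rules in \cite[Cors.~1 and 3]{DYZ} use two numbers: the longest move $\Delta$ and the mass $\eta$ that moves at all. This information corresponds to the law $\mu=(1-\eta)\delta_0+\eta\delta_\Delta$.

\begin{corollary}\label{cor:twopoint}
For this law, with $\Delta>0$ and $0<\eta\le1$, put $\epsilon'=\beta^{-1}\log(1+(e^{\beta\epsilon}-1)/\eta)$. Then $V_n(\mu)$ is within a factor $e^{C\vartheta_n}$ of
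\[
\Big(\frac{\Delta}{\Lambda^{-1}(\epsilon'/(n+2))}\Big)^2.
\]
\end{corollary}

\begin{IEEEproof}
Here $\Phi(w)=1-\eta+\eta e^{q\Lambda(\Delta/w)}$. Apply Theorem~\ref{thm:closed}.
\end{IEEEproof}

Take $n=1$, fix $\alpha$ and $\epsilon$, and let $\eta\to0$. By \eqref{eq:L1}, $e^y-1\le\Lambda^{-1}(y)\le e^y$. This gives the following comparison.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Rule & Noise power & Order in $\eta$\\
\hline
Gaussian \eqref{eq:DYZG} & $\alpha\Delta^2/(2\epsilon')$ & $1/\log(1/\eta)$\\
Laplace \eqref{eq:DYZL} & $2\alpha^2\Delta^2/(\beta\epsilon')^2$ & $1/\log^2(1/\eta)$\\
Optimal & $\asymp\Delta^2e^{-2\epsilon'/3}$ & $\eta^{2/(3\beta)}$\\
\hline
\end{tabular}
\end{center}
The exponent $2/3$ agrees with that of the staircase mechanism for pure differential privacy \cite{GV}.

For $\eta=1$, Corollary~\ref{cor:twopoint} gives the least power of additive noise for $(\alpha,\epsilon)$-R\'enyi differential privacy with Euclidean sensitivity $\Delta$. Its relative error vanishes as $n\to\infty$, even if $\alpha$ and $\epsilon$ vary arbitrarily with $n$.

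\subsubsection{Gaussian Noise in High Dimension}
Gaussian noise with covariance $\sigma^2I$ has profile $\alpha t^2/(2\sigma^2)$ \cite{Mironov}. By \eqref{eq:coupling}, condition \eqref{eq:DYZG} therefore remains sufficient in $\Real^n$, for a coupling of the whole data vectors. Its noise power is $n\sigma^2$.

\begin{corollary}\label{cor:gauss}
Fix $\M$, $\alpha$ and $\epsilon$. Let $\sigma_*^2\in[0,\infty]$ be the infimum of all $\sigma^2>0$ with
\begin{equation}\label{eq:gauss}
\int e^{\alpha\beta t^2/(2\sigma^2)}\dif\mu(t)\le e^{\beta\epsilon}\quad\text{for all }\mu\in\M.
\end{equation}
Then $V_n(\M)/n\to\sigma_*^2$ as $n\to\infty$.
\end{corollary}

\begin{IEEEproof}
Gaussian noise gives $V_n(\M)\le n\sigma_*^2$. Suppose that $V_n(\M)<n\sigma^2$ for infinitely many $n$. For those $n$ and each $\mu\in\M$, Proposition~\ref{prop:reduction}(a) and \eqref{eq:lowA} give
\[
\int\exp\Big(n\beta\Lambda\Big(\frac{\gamma_nt}{\sigma\sqrt n}\Big)\Big)\dif\mu(t)\le e^{\beta\epsilon}.
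\]
By Lemma~\ref{lem:Lambda}, the exponent tends to $\alpha\beta t^2/(2\sigma^2)$. Fatou's lemma yields \eqref{eq:gauss}, so $\sigma^2\ge\sigma_*^2$.
\end{IEEEproof}

\subsubsection{Usable Ground Distances}
Matching the Wasserstein order to the R\'enyi order motivates \cite{DYZ}, where it is done with an exponential ground distance. The next result says which transport costs can serve instead.

\begin{corollary}\label{cor:costs}
Let $c\colon[0,\infty)\to[0,\infty)$ be nondecreasing with $c(0)<1$, and let $\M_c=\{\mu\colon\int c\dif\mu\le1\}$. Then $V_n(\M_c)<\infty$ if and only if
\[
I:=\int_0^\infty t^{n+1}(1+c(t))^{-1/\beta}\dif t<\infty.
\]
In particular, let $1\le p<\infty$ and $\Delta>0$. A mechanism of finite noise power protecting all pairs at Euclidean distance $W_p\le\Delta$ exists if and only if $p>(n+2)(\alpha-1)$.
\end{corollary}

\begin{IEEEproof}
Suppose that $V_n(\M_c)<\infty$. By Theorem~\ref{thm:main}, some $w$ and some admissible $r$ satisfy \eqref{eq:rule}. For $t>0$, put $\eta=(1-c(0))/(1+c(t))$. Then $(1-\eta)\delta_0+\eta\delta_t\in\M_c$, so $\eta^{1/\beta}\le e^{\epsilon-r(t/w)}$. Now \eqref{eq:B} gives $I<\infty$.

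Suppose that $I<\infty$. For each $w>0$, the function
\[
r(s)=\max\Big\{n\Lambda(s),\ \log\frac{I\,(1+c(ws))^{1/\beta}}{w^{n+2}}\Big\}
\]
is admissible. For $\mu\in\M_c$,
\[
\int e^{\beta r(t/w)}\dif\mu\le\int(1+t/w)^{n\beta}\dif\mu+2I^\beta w^{-q}.
\]
Monotonicity of $c$ gives $t^q\le((n+2)I)^\beta(1+c(t))$, so $\int t^q\dif\mu$ is bounded on $\M_c$. For each $\eta>0$ there is a finite $c_\eta$ with $(1+y)^{n\beta}\le1+\eta+c_\eta y^q$ for all $y\ge0$. The right side above therefore tends to $1$ uniformly on $\M_c$ as $w\to\infty$. So \eqref{eq:rule} holds for large $w$, and Theorem~\ref{thm:main} applies.

For the last claim, take $c(t)=(t/\Delta)^p$.
\end{IEEEproof}

For $p=\alpha$ the condition is $\alpha<(n+2)/(n+1)$, which is $\alpha<3/2$ for scalar data.

\section{Conclusion}\label{sec:conclusion}

We determined the least noise power that attains R\'enyi pufferfish privacy from displacement laws, for $1<\alpha<\infty$, up to a factor that is universally bounded and tends to one with the dimension. For fixed laws, order and budget, the Gaussian rule of \cite{DYZ} is the high-dimensional limit of this optimum. For scalar data, both \eqref{eq:DYZL} and \eqref{eq:DYZG} can exceed it by an unbounded factor. Two questions are not settled here.

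\subsubsection{Constants in Low Dimension}
We did not optimize $A_n$, $B_n$ or $C$, and the resulting factor is large for $n=1$. Proposition~\ref{prop:reduction}(a) expresses the exact value as a convex program over the law of the noise. Methods such as those of \cite{Gilani} may be suited to solving it numerically.

\subsubsection{Further Knowledge of the Priors}
Our lower bounds are worst-case statements over $\Pairs_n(\M)$. For a single law and additive noise, one pair witnesses them. They do not prevent a mechanism from doing better on a particular pair by using more than its displacement law, for example the overlap of the two priors.

\appendices

\section{Proof of Proposition~\ref{prop:reduction}}\label{app:reduction}

Call a finitely supported law $\nu=\sum_ip_i\delta_{u_i}$ on $\Real^n$ a \emph{test law} for $\mu$ if the law of $|u|$ under $\nu$ is stochastically dominated by $\mu$. The test laws for $\mu$ form a convex set. For $N\sim\zeta$, put
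\[
F(\zeta,\nu)=\sum_ip_iH_\alpha(N+u_i\|N).
\]
We first show that
\begin{equation}\label{eq:sup}
\sup_{\nu\text{ a test law for }\mu}F(\zeta,\nu)=\int e^{\beta R_N}\dif\mu.
\end{equation}
The inequality $\le$ holds because $R_N$ is nondecreasing. For the converse, let $T\sim\mu$ and $T_l=\min\{l,2^{-l}\lfloor2^lT\rfloor\}$. Replacing each of the finitely many values $t$ of $T_l$ by any vector of length at most $t$ gives a test law. So the supremum is at least $\E e^{\beta R_N(T_l)}$. Since $T_l\uparrow T$ and $R_N$ is left-continuous, monotone convergence proves \eqref{eq:sup}.

\emph{Part (a).} By \eqref{eq:coupling}, any noise satisfying \eqref{eq:feasible} protects all of $\Pairs_n(\M)$. Conversely, let $K$ protect all these pairs with noise power $V<\infty$. Let $\zeta_l$ be the law of $Y-X$ when $X$ is uniform on $[0,l]^n$. These laws have second moment at most $V$. Along a subsequence they converge weakly to a law $\zeta$, also of second moment at most $V$. By \eqref{eq:sup}, it suffices to show that $F(\zeta,\nu)\le e^{\beta\epsilon}$ for each $\mu\in\M$ and each test law $\nu$ for $\mu$.

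For any choice of centers $x_i$, the pair
\begin{equation}\label{eq:hard}
P=\sum_ip_i\delta_{x_i+u_i},\qquad Q=\sum_ip_i\delta_{x_i}
\end{equation}
belongs to $\Pairs_n(\mu)$. Map the release $y$ to $(j,y-x_j)$, where $x_j$ is the nearest center and ties are broken by index. Average the two resulting laws over independent centers, each uniform on $[0,l]^n$. Call the averages $\bar P_l$ and $\bar Q_l$. Data processing and joint convexity give $H_\alpha(\bar P_l\|\bar Q_l)\le e^{\beta\epsilon}$.

As $l\to\infty$, the distances between the centers tend to infinity in probability. The error of $K$ has second moment at most $V$ at every input. Hence, on input $x_i$ or $x_i+u_i$, the decoded index is $i$ with probability tending to one. Also, the total variation distance between the laws of $x_i+u_i$ and $x_i$ tends to zero. Along the subsequence we therefore have the weak limits
\[
\bar P_l\to\sum_ip_i\,\delta_i\otimes(\zeta*\delta_{u_i}),\qquad \bar Q_l\to\sum_ip_i\,\delta_i\otimes\zeta.
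\]
The value of $H_\alpha$ at the limiting pair is $F(\zeta,\nu)$. Lower semicontinuity proves (a).

\emph{Part (b).} The set $\mathcal Z$ of laws with second moment at most $V$ is convex and weakly compact. Each $F(\cdot,\nu)$ is convex and lower semicontinuous. By (a) and \eqref{eq:sup}, the open sets $\{\zeta\colon F(\zeta,\nu)>e^{\beta\epsilon}\}$, indexed by the test laws for $\mu$, cover $\mathcal Z$. Choose a finite subcover, indexed by $\nu_1,\dots,\nu_J$. The set
\[
\mathcal C=\{y\in\Real^J\colon\exists\zeta\in\mathcal Z\ \ \forall j,\ y_j\ge F(\zeta,\nu_j)\}
\]
is closed, convex and upward closed. It lies in $[1,\infty)^J$ and does not contain $e^{\beta\epsilon}(1,\dots,1)$. Strict separation gives a probability vector $\lambda$ with $\inf_{y\in\mathcal C}\lambda\cdot y>e^{\beta\epsilon}$; any $\lambda$ will do if $\mathcal C$ is empty. Mixing in a little of the uniform vector, we may assume that every $\lambda_j$ is positive. The test law $\nu=\sum_j\lambda_j\nu_j$ then satisfies $F(\zeta,\nu)>e^{\beta\epsilon}$ for all $\zeta\in\mathcal Z$, including those for which some $F(\zeta,\nu_j)$ is infinite.

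Use this $\nu$ in \eqref{eq:hard}, with centers $x_i=(il,0,\dots,0)$. Suppose that for every integer $l$ some $\zeta_l\in\mathcal Z$ protects the resulting pair. Decoding the nearest center as above shows that a weak limit point $\zeta\in\mathcal Z$ has $F(\zeta,\nu)\le e^{\beta\epsilon}$. This is a contradiction, so some $l$ gives the required pair. \hfill\IEEEQED

\section{Proof of Proposition~\ref{prop:pareto}}\label{app:pareto}

The radius $v=|Z|$ has density $\frac{nk}{m}v^{n-1}[v]^{-m}$, which is at most $k$. Integration gives
\[
\E|Z|^2=\frac{nk}{m}\Big(\frac1{n+2}+\frac1{k-2}\Big)=\frac{nk}{(n+2)(k-2)}.
\]
Fix $u$ with $|u|=t>0$. Since $\Lambda$ is increasing, it remains to prove
\begin{equation}\label{eq:goal}
H_\alpha(Z+u\|Z)=\E\Big(\frac{[Z+u]}{[Z]}\Big)^{m\beta}\le e^{m\beta\Lambda(\kappa t)}.
\end{equation}

\emph{Step 1: reduction to one variable.} Let $\tau$ be the cosine of the angle between $Z$ and $u$. It is symmetric and independent of $v$; for $n=1$ it is a random sign. Define
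\[
\xi=\frac{[v+t\tau]-[v]}{t[v]},
\]
so that $|\xi|\le|\tau|$. From $|Z+u|^2=(v+t\tau)^2+t^2(1-\tau^2)$ and $[v]\ge1$ we get
\begin{equation}\label{eq:ratio}
\frac{[Z+u]^2}{[Z]^2}\le(1+t\xi)^2+t^2(1-\tau^2)\le1+2t\xi+t^2.
\end{equation}
On the real line, $[v]=(|v-1|+|v+1|)/2$. For $y\ge0$, therefore,
\[
[v+y]+[v-y]-2[v]=(y-|v-1|)_++(y-|v+1|)_+.
\]
This function of $v$ is nonnegative, and its integral over $v>0$ is $y^2$. Taking $y=t|\tau|$ and using the density bound gives
\begin{equation}\label{eq:drift}
\E\big(\xi\bigm||\tau|\big)\le kt\tau^2/2.
\end{equation}

\emph{Step 2: the moment generating function.} Let $M(\lambda)=\E e^{\lambda\tau}$ and $\psi=\log M$. We need Bessel ratio bounds of the type studied in \cite{Amos}, and we derive them directly. The function $y\mapsto M(|y|)$ on $\Real^n$ is the average of $e^{y\cdot\theta}$ over unit vectors $\theta$, so it equals its Laplacian:
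\[
M''+\frac{n-1}{\lambda}M'=M\qquad(\lambda>0).
\]
Integrating $(\lambda^{n-1}M')'=\lambda^{n-1}M$, where $M$ is increasing, gives the first inequality below. The convexity of $\psi$ gives the second:
\begin{equation}\label{eq:psi}
\frac{n\psi'}{\lambda}\le1,\qquad\psi'^2+\frac{(n-1)\psi'}{\lambda}\le1.
\end{equation}
Add $\kappa^2-1$ times the first inequality to the second. Since $n\kappa^2-1=m$, the result is $\psi'^2+m\psi'/\lambda\le\kappa^2$. Thus $\tilde\psi(\lambda)=\psi(\lambda/\kappa)$ satisfies $\tilde\psi'^2+m\tilde\psi'/\lambda\le1$.

For $x\in(0,1)$, put $\lambda_x=mx/(1-x^2)$. Then $x^2+mx/\lambda_x=1$, so $\tilde\psi'(\lambda_x)\le x$. Integration by parts gives
\begin{equation}\label{eq:mgf}
\tilde\psi(\lambda_x)\le\int_0^xy\dif\lambda_y=\lambda_xx+\frac m2\log(1-x^2).
\end{equation}
Since $|\xi|\le|\tau|$, convexity gives $e^{\lambda\xi}\le\cosh(\lambda\tau)+\xi\sinh(\lambda\tau)/\tau$. By \eqref{eq:drift} and \eqref{eq:psi}, for $\lambda>0$,
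\begin{equation}\label{eq:xi}
\E e^{\lambda\xi}\le M(\lambda)+\frac{kt}{2}M'(\lambda)\le M(\lambda)\,e^{kt\lambda/(2n)}.
\end{equation}

\emph{Step 3: a tangent bound.} Let $s=\kappa t$, let $x$ solve \eqref{eq:stationary}, and put $y_0=1+2sx+s^2$. Then $\lambda:=\lambda_x=m\beta s/y_0$. Concavity of the logarithm gives
\[
y^{m\beta/2}\le y_0^{m\beta/2}e^{\lambda(y-y_0)/(2s)}\qquad(y\ge0).
\]
Apply this with $y=1+2t\xi+t^2$. By \eqref{eq:ratio} and \eqref{eq:xi},
\begin{align*}
H_\alpha(Z+u\|Z)&\le y_0^{m\beta/2}e^{-\lambda x-\lambda t(\kappa^2-1)/(2\kappa)}\,\E e^{\lambda\xi/\kappa}\\
&\le y_0^{m\beta/2}e^{-\lambda x}M(\lambda/\kappa),
\end{align*}
where the last step uses $\kappa^2-1\ge k/n$. By \eqref{eq:mgf}, this is at most $y_0^{m\beta/2}(1-x^2)^{m/2}=e^{m\beta\Lambda(s)}$. This proves \eqref{eq:goal}. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:closed}}\label{app:closed}

By Theorem~\ref{thm:main}, it suffices to prove
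\begin{equation}\label{eq:equiv}
(5n)^{-6/n}\,\bar w\le w_n(\{\mu\})\le2^{1/n}\,\bar w.
\end{equation}
A \emph{weight sequence} $a$ has $a_0=1$, $a_j\ge0$ and $\sum_{j\ge1}a_j\le1$. Define
\[
r_a(s)=(n+2)\Lambda(s)+\log(1/a_j)\quad\text{for }s\in I_j.
\]
Then $\E e^{\beta r_a(T/w)}=\sum_{j\ge0}C_j(w)a_j^{-\beta}$. H\"older's inequality, used as in Campbell's coding theorem \cite{Campbell}, gives
\begin{equation}\label{eq:Campbell}
\min_a\E e^{\beta r_a(T/w)}=\Phi(w).
\end{equation}
If $\sum_{j\ge1}C_j^{1/\alpha}$ is positive and finite, the minimum is attained by taking $a_j$ proportional to $C_j^{1/\alpha}$ for $j\ge1$, with sum one. Otherwise every $a$ attains it.

\emph{Upper bound in \eqref{eq:equiv}.} Let $\Phi(w)\le e^{\beta\epsilon}$, let $a$ attain \eqref{eq:Campbell}, and put $\underline r(s)=\inf_{s'\ge s}r_a(s')$. This function is nondecreasing and at least $n\Lambda$. Since $e^{\Lambda(s)}\ge\max\{1,s\}$,
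\[
e^{-\underline r(s)}\le\mathbf 1\{s\le1\}+\sum_{j\ge1}\frac{a_j\mathbf 1\{s\le2^j\}}{\max\{s,2^{j-1}\}^{n+2}}.
\]
Hence $\int_0^\infty s^{n+1}e^{-\underline r(s)}\dif s\le\frac2{n+2}+\log2<2$. So $r(s)=\underline r(2^{1/n}s)$ is admissible. Since $\underline r\le r_a$, it satisfies \eqref{eq:rule} at scale $2^{1/n}w$.

\emph{Lower bound in \eqref{eq:equiv}.} Let $r$ be admissible and satisfy \eqref{eq:rule} at scale $w$. Put $c=(5n)^{6/n}$. We construct a weight sequence with $r_a(s)\le r(cs)$ for all $s$. By \eqref{eq:Campbell}, this gives $\Phi(cw)\le e^{\beta\epsilon}$, and so $\bar w\le cw$. Let $J$ be the integer with $2n\le2^J<4n$.

For $s\in I_0$, note that $(1+2/n)2^{2/n}\le(4e^2)^{1/n}\le c$. By \eqref{eq:L2} and \eqref{eq:A},
\[
r_a(s)=(n+2)\Lambda(s)\le n\Lambda(cs)\le r(cs).
\]

For $1\le j\le J$, set $a_j=1/(2J)$. If $s\in I_j$, then \eqref{eq:L1} and $2J\le2^J<4n$ give
\[
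2\Lambda(s)+\log(2J)\le3\log(5n)=\tfrac n2\log c.
\]
By \eqref{eq:L3} and \eqref{eq:A}, $r_a(s)\le n\Lambda(cs)\le r(cs)$.

For $j>J$, set $a_j=5\sup_{s\in I_j}s^{n+2}e^{-r(cs)}$. On $I_j$ we have $s>2n$, so
\[
e^{(n+2)\Lambda(s)}\le(1+s)^{n+2}\le e^{3/2}s^{n+2}\le5s^{n+2}.
\]
Thus $r_a(s)\le r(cs)$ here too.

It remains to check that $\sum_{j>J}a_j\le1/2$. Since $r$ is nondecreasing,
\[
v^{n+2}e^{-r(v)}\le2(n+2)\int_{v/2}^vy^{n+1}e^{-r(y)}\dif y.
\]
For $v=cs$ with $s\in I_j$, the range of integration lies in $(c2^{j-2},c2^j]$. Each point belongs to at most two of these intervals. By \eqref{eq:B},
\[
\sum_{j>J}a_j\le20(n+2)c^{-(n+2)}\le\frac{60n}{(5n)^6}<\frac12.
\]
This proves \eqref{eq:equiv}. \hfill\IEEEQED

\end{document}
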